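# THE BREAKDOWN POINT OF DISTRIBUTION-FREE TOLERANCE ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

Wilks's tolerance interval has a Beta$(n+1-m,m)$ content for every density. It is shown that a nonrandomized, translation equivariant region in $\mathbb R^k$ with this property, $2\le m<n$, is broken down by $[m/2]$ outliers on a set of samples of positive measure. For $k\ge2$ and $k(k+3)+2\le m\le (n+1)/2$, this bound is attained to within $k(k+3)/2$ outliers by an affinely equivariant ellipsoid which does not split the sample. If only the confidence statement for a fixed content $p>1/2$ is required, then for large $n$ a second ellipsoid doubles the limiting breakdown point at the price of one order statistic. Apart from an exponentially small probability, both ellipsoids equal the blown-up minimum covariance determinant (MCD) ellipsoid of a smaller fraction of the sample. For the first this holds at elliptical densities with a strictly decreasing generator, and for the second at every density with a unique MCD functional.

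## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations from a distribution $\mathbb P$ on $\mathbb R^k$, assumed throughout to have a Lebesgue density. Fix integers $k<g\le h\le n$ and put
$$m=n+1-h,\qquad d=k(k+3)/2 .$$
The MCD estimator of Rousseeuw (1985) consists of the mean $\hat\mu$ and covariance matrix $\hat\Sigma$ (with divisor $g$) of those $g$ observations whose covariance determinant is least. Write $\hat D(x)=(x-\hat\mu)^T\hat\Sigma^{-1}(x-\hat\mu)$ and let $\hat D_{(h)}$ be the $h$th smallest of the $\hat D(X_i)$. The blown-up MCD ellipsoid is
$$\hat E=\{x:\hat D(x)\le \hat D_{(h)}\}.$$

Butler, Davies and Jhun (1993), extending Butler (1982), proposed MCD ellipsoids as robust tolerance regions. Their confidence statement is a large sample approximation at a fixed elliptical distribution. On the line, the interval between two order statistics has a beta distributed content for every $n$ and every $\mathbb P$ [Wilks (1941)]. We determine how much robustness is compatible with guarantees of Wilks's kind, and show that the optimum can be reached while retaining $\hat E$ at the model.

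A *rule* $R$ assigns a subset of $\mathbb R^k$ to every sample outside a Lebesgue null set, in a jointly Borel manner and without randomization. Its *content* is $\mathbb P(R)$. The closed ball with center $x$ and radius $r$ is denoted by $K(x,r)$.

- $R$ is *exact* if $\mathbb P(R)$ has the Beta$(h,m)$ distribution for every $\mathbb P$.
- $R$ is $(p,\alpha)$-*valid*, $0<p,\alpha<1$, if $\Pr(\mathbb P(R)<p)\le\alpha$ for every $\mathbb P$.
- $R$ *resists $b$ outliers* if there is a finite Borel function $\rho$ such that, for almost every sample, $R\subset K(0,\rho(x))$ whenever $x$ consists of $n-b$ of the observations.

The last notion is the replacement breakdown of Donoho and Huber (1983), with boundedness required at almost every sample. An exact rule is valid precisely when $h\ge h(p,\alpha)$, where
$$h(p,\alpha)=\min\{j:\Pr(\mathrm{Bin}(n,p)\ge j)\le\alpha\}.$$

In Section 2 we show that a valid rule resists at most $n-h(p,\alpha)$ outliers, and that an exact, translation equivariant rule with $2\le m<n$ resists at most $[m/2]-1$. If $h=h(p,\alpha)$, these bounds correspond to breakdown points $1-p$ and $(1-p)/2$.

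In Section 4 the first bound is attained to within one outlier, for $p>1/2$ and large $n$. In Section 5 the second is attained to within $d$ outliers, for $k\ge2$ and $2d+2\le m\le h$. Exactness therefore costs one half of the breakdown point, and the dimension causes no further loss in the limit.

Both rules are ellipsoids, symmetric in the observations and affinely equivariant. If $g/n\to\gamma_0$ and $h/n\to\gamma$ with $1-\gamma<\gamma_0<\gamma<1$, they coincide with $\hat E$ except on an event of exponentially small probability. This is proved for the valid rule whenever the MCD functional is unique, and for the exact rule at elliptical densities with a strictly decreasing generator. The case $\gamma_0=\gamma$ is not covered, and no claim is made about computational cost. The coincidence rests on the separating ellipsoid property of Butler, Davies and Jhun: the MCD subset can be found before any observation near the boundary of $\hat E$ has been looked at.

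Exact multivariate regions go back to Wald (1943), Tukey (1947) and Fraser (1951), whose method of blocks we use. Wald's rectangle resists fewer than $m/(2k)$ outliers. The closest earlier result is that of Carè, Garatti and Campi (2015). Applied to the smallest enclosing ellipsoid, it gives an exact, affinely equivariant ellipsoid, whose center is however carried away by a single outlier. It supplies the first step in Section 5.

The minimum volume regions of Di Bucchianico, Einmahl and Mushkudiani (2001) and the depth regions of Li and Liu (2008) are justified asymptotically. Full conformal regions [Lei, Robins and Wasserman (2013); for a robust version, Cholaquidis, Joly and Moreno (2026)] control the mean content, which in general does not give a tolerance guarantee [Bian and Barber (2023)]. Sample splitting does give one [Vovk (2012)], but the region depends on the split and its beta law is that of the smaller calibration sample.

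## 2. Upper bounds for the breakdown point.

The rules in this section need not be symmetric, and their values need not be convex. We use Ramsey's theorem to reduce a rule to one which depends only on order relations. This device is familiar from Moran, Snir and Manber (1985) and has been applied to online prediction by Gui, Barber and Ma (2026).

**THEOREM 1.** (i) *If $R$ is $(p,\alpha)$-valid and resists $b<n$ outliers, then $b\le n-h(p,\alpha)$.*

(ii) *Let $R$ be translation equivariant, and suppose that for every $\mathbb P$ its content has the mean and variance of* Beta$(h,m)$. *If $R$ resists $b$ outliers, $1\le b<n/2$, then $b\le [m/2]-1$.*

**PROOF.** (i) Let $p'<p$, and let $\mathbb P$ spread mass $p'$ uniformly over $K(0,1)$ and mass $1-p'$ uniformly over $K(y,1)$. If $n-b$ observations $x$ fall in the first ball and $\rho(x)<\|y\|-1$, the content is at most $p'$. Letting $\|y\|\to\infty$ and then $p'\uparrow p$ gives $\Pr(\mathrm{Bin}(n,p)\ge n-b)\le\alpha$.

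(ii) Given $n+j$ points, count the $j$-subsets which lie entirely outside the region computed from the other $n$ points, averaging over the $n!$ orderings of the latter. Call the result $c_j$. It is a symmetric function with expectation $\binom{n+j}{j}\mathbb E(1-\mathbb P(R))^j$. This equals $m$ for $j=1$ and $\binom{m+1}2$ for $j=2$.

Take $\mathbb P$ proportional to $\sum_1^{n+j} w_i\mathbb P_i$ and compare the coefficients of $w_1\cdots w_{n+j}$. It follows that $c_j$ has the same integral under every product $\mathbb P_1\times\dots\times\mathbb P_{n+j}$ of distributions with densities. Hence
$$c_1=m,\qquad c_2=\binom{m+1}2\qquad\text{almost everywhere.}\tag{2.1}$$

Consider two clusters $z_1,\dots,z_L$ and $z_1'+y,\dots,z_L'+y$, with all $z_i,z_i'$ in $K(0,1)$. For almost every $(z,z',y)$, all their subsets satisfy (2.1) and the inclusions in the definition of resistance, both before and after translation by $-y$. Choose such a configuration with $\|y\|-1$ larger than every value of $\rho$ at an $(n-b)$-tuple from $z$ or from $z'$. By equivariance:

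$$\text{a region computed from at least $n-b$ points of one cluster misses the other.}\tag{2.2}$$

List any $n+1$ of the points by index, those of the first cluster first. Color this set by recording, for each position in the list and each ordering $\pi$ of the other $n$ points, whether the point in that position lies outside their region. There are finitely many colors. Apply the product form of Ramsey's theorem [Graham, Rothschild and Spencer (1990), Section 5.1] once for each division of $n+1$ between the clusters. If $L$ was chosen large enough, the clusters have subsets $A$ and $A'$ of size $n+2$ such that the color of $n+1$ points of $A\cup A'$ depends only on how many come from $A$.

A sample with $a$ points from $A$ and $n-a$ from $A'$ determines $a+1$ gaps in the list $A$ and $n-a+1$ gaps in $A'$. Whether a further point is excluded from the region depends only on $a$, $\pi$ and its gap. Let $u_a$ and $u_a'$ be the numbers of excluded gaps in $A$ and $A'$. We regard them as random variables by taking $\pi$ uniform. From (2.2),
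$$u_a=a+1\quad(a\le b),\qquad u_a'=n-a+1\quad(a\ge n-b).\tag{2.3}$$

Apply (2.1) to $n-a$ points of $A'$ together with $a+1$, respectively $a+2$, points of $A$. Two points deleted from one list correspond to an unordered pair of gaps, possibly equal. Therefore
$$\mathbb Eu_a+\mathbb Eu'_{a+1}=m,\qquad 0\le a\le n-1,$$
$$\mathbb E\binom{u_a+1}2+\mathbb E(u_{a+1}u'_{a+1})+\mathbb E\binom{u'_{a+2}+1}2=\binom{m+1}2,\qquad 0\le a\le n-2 .$$
Put $\Delta_a=\mathbb Eu_{a+1}-\mathbb Eu_a$. Substituting the first identity in the second gives
$$\Delta_a-\Delta_a^2=\operatorname{Var}u_a+2\operatorname{Cov}(u_{a+1},u'_{a+1})+\operatorname{Var}u'_{a+2}.$$
Sum this over $b-1\le a\le n-b-1$. By (2.3), $\Delta_{b-1}=\Delta_{n-b-1}=1$, and $u_{b-1},u_b,u'_{n-b},u'_{n-b+1}$ are constant. We obtain
$$\sum_{a=b}^{n-b-2}(\Delta_a-\Delta_a^2)=\sum_{a=b+1}^{n-b-1}\operatorname{Var}(u_a+u_a')\ge0 .$$
Consequently $0\le\mathbb Eu_{n-b-1}-\mathbb Eu_b=m-2(b+1)$. □

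## 3. Growing an ellipsoid.

A *distance function* has the form $D(x)=(x-c)^T\Gamma^{-1}(x-c)$ with $\Gamma$ positive definite. Its level sets $\{D\le a\}$, $a>0$, are ellipsoids. The polynomial $D-a$ of an ellipsoid is determined up to a positive factor. The polynomials of degree at most two form a space of dimension $d+1$, and we call one *normalized* if its coefficient vector has length one.

We discard the null set of samples in which $k+1$ points lie on a hyperplane, $d+1$ lie on a quadric, or two $g$-subsets have the same covariance determinant.

Our constructions remove observations one at a time. The *past* consists of the indices and values of those already removed. A *sweep* of a set $U$ is a Borel function $\tau$ on $U$ which takes each value on a Lebesgue null set. The following is the principle of Tukey (1947) and Fraser (1951).

**LEMMA 1.** *Suppose that, given the past, $\nu$ observations remain and are independent with law $\mathbb P(\cdot\,|\,U)$, where $U$ and a sweep $\tau$ are determined by the past. Remove the observation with the least value $\tau_0$ of $\tau$, and put $U'=\{x\in U:\tau(x)>\tau_0\}$. Then there is almost surely no tie, and $\mathbb P(U')/\mathbb P(U)$ is* Beta$(\nu,1)$ *independently of the past. Given the enlarged past, the remaining observations are independent with law $\mathbb P(\cdot\,|\,U')$.*

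**PROOF.** Under $\mathbb P(\cdot\,|\,U)$ the function $\tau$ has a continuous distribution, so the ratio is the maximum of $\nu$ independent uniform variables. An observation with value $x$ is the one removed exactly when all the others lie in $\{\tau>\tau(x)\}$, and this is a product event. □

On multiplying the ratios, we see that $j$ successive sweeps leave a Beta$(\nu+1-j,j)$ fraction of $\mathbb P(U)$. Our sweeps come from continuous monotone paths of ellipsoids, $\tau(x)$ being the first time at which $x$ lies on the boundary.

Let $I\subset O$ be ellipsoids with polynomials $q_I$ and $q_O$. The *pencil* $\{(1-s)q_I+sq_O\le0\}$, $0\le s\le1$, increases from $I$ to $O$. Indeed, its polynomial is nonpositive on $I$, positive outside $O$ and decreasing in $s$ on $O\setminus I$. Rescaling $q_I$ or $q_O$ only changes the parametrization.

The *path from $I$ to $O$ guided by $D$* is defined as follows. If some level set of $D$ lies between $I$ and $O$, the path follows the pencil to the smallest such set, then the level sets to the largest, and then the pencil to $O$. Otherwise it is the pencil from $I$ to $O$.

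The *path of $D$ in $O$* starts at the center of $D$, follows the level sets to the largest one in $O$, and then follows the pencil to $O$. If the center is not interior to $O$, we use the distance function of $O$ in place of $D$. In both definitions we allow $O=\mathbb R^k$, in which case the level sets continue indefinitely.

Put $\ell=[(g+h)/2]$. Using only the observations interior to $O$, we define an ellipsoid $G(D,O)$ in two stages.

1. Let $I$ be the first member of the path of $D$ in $O$ which contains at least $\ell$ observations.
2. Let $D'$ be the MCD distance function, with subset size $g$, of the observations in $I$. Then $G(D,O)$ is the first member of the path from $I$ to $O$ guided by $D'$ which contains at least $h$ observations.

If $D$ and $O$ are given and $\nu\ge h$ observations are independent with law $\mathbb P(\cdot\,|\,O)$, this construction consists of $h$ sweeps. Hence
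$$\mathbb P(G(D,O))/\mathbb P(O)\sim\mathrm{Beta}(h,\nu+1-h).\tag{3.1}$$

For asymptotic statements we assume
$$g/n\to\gamma_0,\qquad h/n\to\gamma,\qquad 0<\gamma_0<\gamma<1.\tag{3.2}$$
Consider the covariance determinant of $\mathbb P(\cdot\,|\,B)$ for bounded Borel sets $B$ with $\mathbb P(B)=\gamma_0$. We say that $\mathbb P$ has a *unique MCD functional* if the minimum is attained and all minimizers give the same mean $\mu_0$ and covariance $\Sigma_0$. The corresponding distance function is denoted by $D_0$. By Theorem 1 of Butler, Davies and Jhun (1993), a density $f(\|x\|^2)$ with $f$ strictly decreasing has this property, and $D_0$ is then a multiple of $\|x\|^2$.

A nonrandom sequence of samples with sizes tending to infinity is *regular* if its empirical distributions converge weakly to $\mathbb P$. The convergence is then uniform over convex Borel sets [Ranga Rao (1962)], and hence over their differences. Convergence of polynomials means convergence of their coefficients. The next lemma is the usual consistency statement [Butler, Davies and Jhun (1993), Cator and Lopuhaä (2012)] in the deterministic form needed here. It is proved in the Appendix.

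**LEMMA 2.** *If (3.2) holds and $\mathbb P$ has a unique MCD functional, then $\hat D\to D_0$ along every regular sequence. The MCD subset consists of $g$ observations with the smallest values of $\hat D$.*

**LEMMA 3.** *In the setting of Lemma 2, suppose that positive multiples of the distance functions $D_n$ converge to $D_0$. Suppose also that each $O_n$ contains a fixed level set of $D_0$ of probability greater than $\gamma$. Then $G(D_n,O_n)=\hat E$ for all large $n$.*

**PROOF.** The function $F(a)=\mathbb P(D_0\le a)$ is continuous. Let $\{D_0\le a_3\}$ be the given level set and choose $a_1,a_2$ with
$$\gamma_0<F(a_1)<\tfrac12(\gamma_0+\gamma)<F(a_2)<\gamma<F(a_3).$$
By Lemma 2 and regularity, for large $n$ the MCD subset of the whole sample lies in $\{D_0\le a_1\}$, and
$$\{D_0\le a_1\}\subset I\subset\{D_0<a_2\}\subset\hat E\subset\{D_0<a_3\}.$$
That subset is therefore also optimal among the observations in $I$, so $D'=\hat D$. As $I$ is interior to $\hat E$ and $\hat E$ is interior to $O_n$, the second path reaches $\hat E$ through smaller level sets of $\hat D$. These contain fewer than $h$ observations. □

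We shall use the following remark three times. Suppose that a property of samples holds eventually along every regular sequence. Then it holds for all large $n$ whenever the empirical distribution lies in a certain weak neighborhood of $\mathbb P$, since otherwise the exceptions would form a regular sequence. Such a neighborhood may be specified by finitely many bounded continuous functions. Hoeffding's inequality therefore gives constants $C,c>0$, depending on $\mathbb P$, with
$$\Pr(\text{the property fails})\le Ce^{-cn}.\tag{3.3}$$

**THEOREM 2.** *If (3.2) holds and $\mathbb P$ has a unique MCD functional, then the total variation distance between the law of $\mathbb P(\hat E)$ and* Beta$(h,m)$ *is at most $Ce^{-cn}$, where $C,c>0$ depend on $\mathbb P$.*

**PROOF.** By (3.1), $G(D_0,\mathbb R^k)$ has Beta$(h,m)$ content. Now apply Lemma 3 and (3.3). □

## 4. A valid ellipsoid.

Theorem 2 is not uniform in $\mathbb P$. To obtain uniformity we take a union over all plausible starting values $D$, in the spirit of Berger and Boos (1994). Define $\delta>0$ by
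$$2(2n+1)^{d+1}e^{-n\delta^2/2}=1/n,\tag{4.1}$$
so that $\delta\to0$. Call a second sample of size $n$ a *neighbor* of the observed one if the two empirical probabilities of every ellipsoid differ by at most $\delta$. Let $R^+$ be the ellipsoid of least volume containing all the sets $G(D,\mathbb R^k)$, where $D$ runs through the MCD distance functions of the neighbors. Their union will be shown to be bounded. The definition is semialgebraic, so $R^+$ is Borel by the Tarski–Seidenberg theorem.

In the breakdown arguments we assume that the sample contains $n-b$ *good* points such that
$$\begin{gathered}\text{all good points lie in }K(0,\rho),\\ \text{at most $e$ of them satisfy }|q(x)|\le\eta,\text{ for each normalized }q.\end{gathered}\tag{4.2}$$
In particular, a slab of width $2\eta$ contains at most $e$ good points. If no $d+1$ good points lie on a quadric, compactness gives (4.2) with $e=d$ and with $\rho,\eta>0$ Borel functions of the good points.

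**THEOREM 3.** *Suppose that $n-h+d+n\delta<g\le h-n\delta$. Then $R^+$ is a symmetric, affinely equivariant ellipsoid with the following properties.*

(i) *For every $\mathbb P$ and $p$, $\Pr(\mathbb P(R^+)<p)\le\Pr(\mathrm{Bin}(n,p)\ge h)+1/n$.*

(ii) *It resists $n-h$ outliers.*

(iii) *If (3.2) holds and $\mathbb P$ has a unique MCD functional, then $\Pr(R^+\ne\hat E)\le Ce^{-cn}$, where $C,c>0$ depend on $\mathbb P$.*

*In particular, fix $p>1/2$ and $\alpha$, and take $g=[n/2]$ and $h=h(p,\alpha)+1$. For all $n\ge n_0(k,p,\alpha)$, the rule $R^+$ is $(p,\alpha)$-valid and resists $n-h(p,\alpha)-1$ outliers.*

**PROOF.** Symmetry and equivariance follow from the definition.

(i) Let $D$ be the MCD distance function of an independent second sample $X_1',\dots,X_n'$ from $\mathbb P$. By (3.1), $G(D,\mathbb R^k)$ has Beta$(h,m)$ content. It lies in $R^+$ if the second sample is a neighbor.

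Ellipsoids have Vapnik–Chervonenkis dimension at most $d+1$, so they cut at most $(2n+1)^{d+1}$ subsets from the pooled sample. Interchange $X_i$ and $X_i'$ at random for each $i$, as in Vapnik and Chervonenkis (1971). By Hoeffding's inequality, each subset produces a discrepancy exceeding $\delta$ with probability at most $2e^{-n\delta^2/2}$. Now use (4.1).

(ii) Assume (4.2) with $b\le n-h$ and $\theta=(g-b-e-n\delta)/g>0$. By hypothesis this includes $b=n-h$, $e=d$. The bounds below depend only on $k,\rho,\eta$ and a positive lower bound for $\theta$.

A neighbor has at least $n-b-n\delta\ge g$ points in $K(0,\rho)$, so its MCD determinant is at most $\rho^{2k}$. An open slab is an increasing union of ellipsoids. Hence an open slab of width $2\eta$ contains at most $b+e+n\delta$ points of the neighbor, and the eigenvalues of its MCD covariance are at least $\theta\eta^2$. They are consequently also bounded above.

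At least a fraction $\theta$ of the neighbor's MCD subset lies in $K(0,\rho)$. As $D$ has average $k$ over the subset, one of these points has $D\le k/\theta$. This bounds the center of $D$.

Since $K(0,\rho)$ contains at least $h$ observations, $I$ lies in the smallest level set of $D$ containing $K(0,\rho)$, and so is bounded. The mean and covariance defining $D'$ are then bounded, and the eigenvalues are again at least $\theta\eta^2$. Thus $G(D,\mathbb R^k)$, which lies in the smallest level set of $D'$ containing $I\cup K(0,\rho)$, is bounded uniformly over the neighbors. By the theorem of John (1948), $R^+$ shrunk by the factor $k$ about its center lies in the closed convex hull of the union. Hence $R^+$ is bounded.

(iii) Take a regular sequence and any choice of neighbors. Open half-spaces are increasing unions of ellipsoids and $\delta\to0$, so the neighbors form a regular sequence by the Cramér–Wold theorem. Lemmas 2 and 3 give $G(D,\mathbb R^k)=\hat E$ eventually. As the choice was arbitrary, this eventually holds for all neighbors at once, and then $R^+=\hat E$. Apply (3.3).

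For the last statement, note that $h(p,\alpha)=np+O(n^{1/2})$. The condition on $g$ therefore holds for large $n$. Moreover $\Pr(\mathrm{Bin}(n,p)=h(p,\alpha))$ is of exact order $n^{-1/2}$, so increasing $h$ by one absorbs the term $1/n$ in (i). □

## 5. An exact ellipsoid.

Let $k\ge2$, $2d+2\le m\le h$ and $v=\lceil m/2\rceil$. Taking a union would destroy exactness, so the starting value must now be learned from observations already removed. We construct ellipsoids $O_d\supset O_{d+1}\supset\cdots$ such that exactly $t$ observations, said to be *peeled*, are not interior to $O_t$. Peeling by ellipsoids goes back to Titterington (1978); here it is essential that they are nested.

To obtain $O_d$, shrink the ellipsoid of least volume containing the sample about its center until $d$ observations are not interior. The following lemma is essentially a special case of Carè, Garatti and Campi (2015). We include the short proof.

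**LEMMA 4.** *The content of $O_d$ is* Beta$(n+1-d,d)$. *Given the peeled observations, the others are independent with law $\mathbb P(\cdot\,|\,O_d)$.*

**PROOF.** The enclosing ellipsoid is determined by its contact points [John (1948)], of which there are at most $d$. The other observations almost surely have distinct distances from its center in the metric it defines. For a $d$-set $J$ of indices, let $O(J)$ be the ellipsoid constructed from these observations alone. Then $J$ is the peeled set if and only if all other observations are interior to $O(J)$, and in that case $O_d=O(J)$. This proves the second assertion.

Put $W=\mathbb P(O(\{1,\dots,d\}))$. Summing over $J$ gives $\binom nd\mathbb EW^{n-d}=1$ for every $n\ge d$. These are the moments of Beta$(1,d)$. The density of $\mathbb P(O_d)$ is therefore proportional to $w^{n-d}(1-w)^{d-1}$. □

At time $t\ge d$ we compute three quantities from $O_t$ and the peeled points.

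*The count $N_t$* is the largest number of peeled points in a closed slab whose width is $1/(3\sqrt k)$ times the width of $O_t$ in the same direction.

*The function $D_t^*$* is defined for $t\ge v$. Write each of the finitely many ellipsoids of least volume containing $v$ peeled points as $\{D\le1\}$, and let $D_t^*$ be the average of these functions $D$.

*The pilot $\tilde D_t$* is recomputed when $t=d$ or $t$ is a power of 2, and is otherwise left unchanged. Call an ellipsoid $V$ a candidate if it contains at least $t/2$ peeled points and its boundary is the only quadric through some $d$ of the points peeled after time $d$. The pilot is the distance function of a candidate minimizing $\operatorname{vol}(V\setminus O_t)$. Ties are broken by the order of peeling. If there is no candidate, we use the distance function of $O_t$.

We then apply the first of the following instructions whose condition is met.

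(a) If $t=m$, stop and put $R^*=O_m$.

(b) If $t-N_t\ge v$, stop and put $R^*=G(\tilde D_t,O_t)$.

(c) If $N_t\ge v$, write $O_t=\{q\le0\}$ and follow the path $\{q+s(1+D_t^*)\le0\}$, $s\ge0$, until one more observation is peeled. This gives $O_{t+1}$.

(d) Otherwise, obtain $O_{t+1}$ by following the path of $\tilde D_t$ in $O_t$ backwards until one more observation is peeled.

The condition in (b) will certify that $O_t$ is bounded in terms of the good points. The condition in (c) signals that $O_t$ is much wider than a large group of observations. By Lemma 1, ties in the sweeps occur only on a null set of samples, which we discard.

In the next two lemmas $\mathbb P$ has density $f(\|x\|^2)$ with $f$ strictly decreasing on $[0,\infty)$, (3.2) holds, and the samples form a regular sequence.

**LEMMA 5.** *If the pilot is recomputed at times $t=t_n$ with $\liminf t/n>0$, then positive multiples of $\tilde D_t$ converge to $\|x\|^2$.*

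**PROOF.** By passing to subsequences we may assume that $t/n\to\beta\in(0,1)$ and that the normalized polynomial of $O_t$ converges to a convex polynomial $q\ne0$. The indicators of the complements of $O_t$ converge almost everywhere to that of the open set $U=\{q>0\}$. Hence $\mathbb P(U)=\beta$.

Choose $r$ so that $B=K(0,r)\cap U$ has probability $\beta/2$. Every sphere about the origin of radius at least $r$ meets $U$, for otherwise the convex complement of $U$ would contain $K(0,r)$. As $k\ge2$, such a sphere is the only quadric containing its intersection with $U$.

Let $r'>r$. We may choose $d$ points of $U$ on the sphere of radius $r'$ through which no other quadric passes. The density is positive, so there are points, peeled after time $d$, which converge to them. The quadrics through these points eventually bound ellipsoids, and these converge to $K(0,r')$. Since $\mathbb P(K(0,r')\cap U)>\beta/2$, they are eventually candidates. Letting $r'\downarrow r$, we find that the chosen candidates $V_n$ satisfy
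$$\limsup\operatorname{vol}(V_n\setminus O_t)\le\operatorname{vol}(B).$$

Let $q'$ be a limit point of the normalized polynomials of $V_n$, and put $A=\{q'<0\}\cap U$. Then $\mathbb P(A)\ge\beta/2$, and Fatou's lemma gives $\operatorname{vol}(A)\le\operatorname{vol}(B)$. Therefore
$$\int\big(f(\|x\|^2)-f(r^2)\big)(1_B-1_A)\,dx\le0 .$$
The integrand is nonnegative, and is positive almost everywhere on $A\triangle B$. Thus $A=B$ up to a null set. It follows that $q'$ vanishes on the part of the sphere of radius $r$ which lies in $U$, and is a positive multiple of $\|x\|^2-r^2$. □

**LEMMA 6.** *For large $n$ the construction stops by instruction* (b). *At that time $O_t$ contains a fixed ball about the origin of probability greater than $\gamma$, and positive multiples of $\tilde D_t$ converge to $\|x\|^2$.*

**PROOF.** Let $T$ be the first time at which an instruction other than (d) applies, so that $v\le T\le m$. Define $r_\beta$ by $\mathbb P(\|x\|>r_\beta)=\beta$. We claim that if $t\le T$ and $t/n\to\beta>0$, then
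$$K(0,r_\beta-o(1))\subset O_t\subset K(0,r_\beta+o(1)).\tag{5.1}$$

Choose $0<\zeta<\mathbb P(x_1\ge r_\beta)$, so that $\zeta<\beta$, and let $t_0$ be the power of 2 in $(\zeta n/2,\zeta n]$. For large $n$ we have $O_{t_0}\supset K(0,r_\beta)$. Otherwise a half-space of probability at least $\mathbb P(x_1\ge r_\beta)$ would be disjoint from $O_{t_0}$, and it would contain more than $t_0$ observations.

The time from $t_0$ to $t$ consists of a bounded number of stretches with a constant pilot, and Lemma 5 applies to each. Suppose that at the start of a stretch the ellipsoid contains $K(0,r_\beta-o(1))$. Then so does the largest level set of the pilot inside it. During the stretch the ellipsoid either continues to contain this level set or becomes a level set itself. In the latter case it contains at least $n-t$ observations, and so again contains $K(0,r_\beta-o(1))$. This proves the first inclusion in (5.1). The second follows because $O_t$ is convex, $\mathbb P(O_t)\to1-\beta$, and the density is positive.

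A coordinate of a uniform point on the unit sphere falls in any interval of length $0.7/\sqrt k$ with probability at most $1/3$. For $k=2$ this follows from the arcsine law, and for $k\ge3$ its density is at most $\sqrt{k/(2\pi)}$. By (5.1), the slabs defining $N_t$ eventually have width less than $0.7r_\beta/\sqrt k$. Conditioning on $\|x\|$ and using regularity, we obtain
$$N_t\le t/3+o(n).\tag{5.2}$$

Let $T/n\to\beta$ along a subsequence. Instruction (b) did not apply at time $T-1$, so (5.2) gives $\beta\le\frac34(1-\gamma)$. Hence eventually $T<m$ and, by (5.2), $N_T<v$. The instruction applied at time $T$ is therefore (b). The remaining assertions follow from (5.1) and Lemma 5. □

We can now prove the main result.

**THEOREM 4.** *Let $k\ge2$ and $2d+2\le m\le h$. Then $R^*$ is a symmetric, affinely equivariant ellipsoid with the following properties.*

(i) *Its content is* Beta$(h,m)$ *for every $\mathbb P$ with a density.*

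(ii) *It resists $[m/2]-d-1$ outliers.*

(iii) *If (3.2) holds and $\mathbb P$ is elliptical with a generator strictly decreasing on $[0,\infty)$, then $\Pr(R^*\ne\hat E)\le Ce^{-cn}$, where $C,c>0$ depend on $\mathbb P$.*

**PROOF.** Every step is symmetric and affinely equivariant, as only ratios of volumes and ratios of parallel widths are used.

(i) Suppose first that instruction (b) is omitted. Each sweep is determined by the past, so Lemmas 1 and 4 show that $\mathbb P(O_m)$ is Beta$(h,m)$. Given the past at a time $t<m$, the ratio $\mathbb P(O_m)/\mathbb P(O_t)$ is Beta$(h,m-t)$. By (3.1) with $\nu=n-t$, the ratio $\mathbb P(G(\tilde D_t,O_t))/\mathbb P(O_t)$ has the same conditional law. Whether (b) applies is determined by the past, so restoring it leaves the law of the content unchanged.

(ii) Assume (4.2) with $b+e<[m/2]$. We bound $R^*$ in terms of $k,\rho$ and $\eta$ alone; the assertion is the case $e=d$. Each $O_t$ contains $R^*$ and at least $h>b$ observations, so it contains a good point.

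Suppose that at some time more than $N_t$ of the peeled points are good. Then none of the slabs defining $N_t$ contains $K(0,\rho)$. Every width of $O_t$ is therefore less than $6\sqrt k\rho$, and we are done. This happens if (b) applies, because then $t-b>t-v\ge N_t$.

We may thus assume that the peeling continues to time $m$. Let $t^*$ be the first time at which $v$ good points have been peeled, and let $a$ be the number of outliers peeled by then. We have $t^*=v+a<m$. If $N_t<v$ for some $t^*\le t<m$, the preceding paragraph applies. There remains the case in which all steps from time $t^*$ on are of type (c).

For $t\ge t^*$, each ellipsoid defining $D_t^*$ has volume at most that of $K(0,\rho)$ and contains at least $v-b>e$ good points. Its semiaxes therefore lie between $\eta$ and $\rho^k/\eta^{k-1}$, and it meets $K(0,\rho)$. Hence
$$C_1(1+\|x\|^2)\le1+D_t^*(x)\le C_2(1+\|x\|^2)$$
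with positive constants depending only on $k,\rho,\eta$. Let $q$ be the normalized polynomial of $O_{t^*}$. Adding up the steps gives $O_m=\{q+Q\le0\}$, where for some $s>0$
$$C_1s(1+\|x\|^2)\le Q(x)\le C_2s(1+\|x\|^2).$$

The number of good points peeled after time $t^*$ is at least
$$m-t^*-(b-a)=[m/2]-b>e .$$
At each of them $q<0\le q+Q$, so that $|q|\le C_2s(1+\rho^2)$. By (4.2),
$$s\ge\frac{\eta}{C_2(1+\rho^2)} .$$
Finally, $q$ is convex and normalized, so
$$q(x)\ge q(0)+x^T\nabla q(0)\ge-(1+\|x\|^2)^{1/2}.$$
Every $x\in O_m$ therefore satisfies $\|x\|\le1/(C_1s)$, which proves (ii).

(iii) By equivariance we may assume that $\mathbb P$ is spherical about the origin. Lemmas 6 and 3 give $R^*=\hat E$ eventually along every regular sequence. Apply (3.3). □

The bounds in Theorems 3(ii) and 4(ii) do not deteriorate with $n$. Suppose that (3.2) holds and that at most $\varepsilon n$ observations of a sample from $\mathbb P$ are replaced. By compactness, $\sup_q\mathbb P(|q|\le\eta)\to0$ as $\eta\to0$, the supremum being over normalized $q$. The sets $\{|q|\le\eta\}$ obey a uniform law of large numbers. For any $\zeta>0$ there are thus fixed $\rho$ and $\eta$ such that, almost surely for large $n$, (4.2) holds with $b\le(\varepsilon+\zeta)n$ and $e\le\zeta n$. The proofs then confine $R^*$ to a fixed ball if $\varepsilon<(1-\gamma)/2$, and $R^+$ to a fixed ball if $\varepsilon<1-\gamma<\gamma_0$.

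**EXAMPLE 1.** Let $k=2$, $n=1000$, $p=0.9$ and $\alpha=0.05$, so that $h(p,\alpha)=916$. With $h=916$ no exact, translation equivariant rule resists more than 41 outliers, and $R^*$ resists 36. No valid rule resists more than 84. With $g=500$ and $h=917$ we have $n\delta<327$, so Theorem 3 applies. The ellipsoid $R^+$ then resists 83 outliers and gives at least 95% assurance of 90% content for every density.

**EXAMPLE 2.** Let $g=[n\gamma_0]$ with $1-\gamma<\gamma_0<\gamma$, and let $\mathbb P$ be elliptical with a generator whose derivative is continuous and strictly negative. The centers of $R^*$ and $R^+$ equal $\hat\mu$ with probability tending to one. They therefore converge at the rate $n^{-1/2}$, with the normal limit given in Theorem 4 of Butler, Davies and Jhun (1993).

## APPENDIX

**PROOF OF LEMMA 2.** Let $D$ be a distance function with matrix $\Gamma$, and suppose it has average $a$ over a set of points with covariance $S$. Then $\operatorname{tr}(\Gamma^{-1}S)\le a$, and the inequality between arithmetic and geometric means gives
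$$|S|\le(a/k)^k|\Gamma|.\tag{A.1}$$

Choose $\eta>0$ so that every slab of width $2\eta$ has probability at most $\gamma_0/3$. For large $n$ the eigenvalues of $\hat\Sigma$ are then at least $\eta^2/2$. The average of $\hat D$ over the MCD subset is $k$, and by (A.1) no other $g$-subset has a smaller average. This is the second assertion; compare Rousseeuw and Van Driessen (1999).

The average of the $g$ smallest values $D_0(X_i)$ converges to the mean of $D_0$ over a level set of probability $\gamma_0$. This is at most its mean over an optimal set $B$, which is $k$. Hence (A.1) yields $\limsup|\hat\Sigma|\le|\Sigma_0|$, and the eigenvalues of $\hat\Sigma$ are bounded above.

At least half of the MCD subset satisfies $\hat D\le2k$, and one of these points lies in a fixed large ball. Thus $\hat\mu$ is bounded. As $\gamma_0<1$, the $g$th smallest value of $\hat D$ is bounded too.

Every subsequence therefore has a further subsequence along which the corresponding level sets of $\hat D$ converge to an ellipsoid $E$. By regularity $\mathbb P(E)=\gamma_0$, and $(\hat\mu,\hat\Sigma)$ converges to the mean and covariance of $\mathbb P(\cdot\,|\,E)$. The limiting determinant is at most $|\Sigma_0|$, so $E$ is optimal and the limit is $(\mu_0,\Sigma_0)$. □

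## REFERENCES

BERGER, R. L. and BOOS, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* **89** 1012–1016.

BIAN, M. and BARBER, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electron. J. Statist.* **17** 2044–2066.

BUTLER, R. W. (1982). Nonparametric interval and point prediction using data trimmed by a Grubbs type outlier rule. *Ann. Statist.* **10** 197–204.

BUTLER, R. W., DAVIES, P. L. and JHUN, M. (1993). Asymptotics for the minimum covariance determinant estimator. *Ann. Statist.* **21** 1385–1400.

CARÈ, A., GARATTI, S. and CAMPI, M. C. (2015). Scenario min-max optimization and the risk of empirical costs. *SIAM J. Optim.* **25** 2061–2080.

CATOR, E. A. and LOPUHAÄ, H. P. (2012). Central limit theorem and influence function for the MCD estimators at general multivariate distributions. *Bernoulli* **18** 520–551.

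CHOLAQUIDIS, A., JOLY, E. and MORENO, L. (2026). Conformal robust set estimation. arXiv:2604.18441.

DI BUCCHIANICO, A., EINMAHL, J. H. J. and MUSHKUDIANI, N. A. (2001). Smallest nonparametric tolerance regions. *Ann. Statist.* **29** 1320–1343.

DONOHO, D. L. and HUBER, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann* 157–184. Wadsworth, Belmont, CA.

FRASER, D. A. S. (1951). Sequentially determined statistically equivalent blocks. *Ann. Math. Statist.* **22** 372–381.

GRAHAM, R. L., ROTHSCHILD, B. L. and SPENCER, J. H. (1990). *Ramsey Theory*, 2nd ed. Wiley, New York.

GUI, Y., BARBER, R. F. and MA, C. (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.

JOHN, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant* 187–204. Interscience, New York.

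LEI, J., ROBINS, J. and WASSERMAN, L. (2013). Distribution-free prediction sets. *J. Amer. Statist. Assoc.* **108** 278–287.

LI, J. and LIU, R. Y. (2008). Multivariate spacings based on data depth: I. Construction of nonparametric multivariate tolerance regions. *Ann. Statist.* **36** 1299–1323.

MORAN, S., SNIR, M. and MANBER, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. Assoc. Comput. Mach.* **32** 938–949.

RANGA RAO, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* **33** 659–680.

ROUSSEEUW, P. J. (1985). Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications B* 283–297. Reidel, Dordrecht.

ROUSSEEUW, P. J. and VAN DRIESSEN, K. (1999). A fast algorithm for the minimum covariance determinant estimator. *Technometrics* **41** 212–223.

TITTERINGTON, D. M. (1978). Estimation of correlation coefficients by ellipsoidal trimming. *Appl. Statist.* **27** 227–234.

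TUKEY, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions—the continuous case. *Ann. Math. Statist.* **18** 529–539.

VAPNIK, V. N. and CHERVONENKIS, A. YA. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.

VOVK, V. (2012). Conditional validity of inductive conformal predictors. *Proc. Mach. Learn. Res.* **25** 475–490.

WALD, A. (1943). An extension of Wilks' method for setting tolerance limits. *Ann. Math. Statist.* **14** 45–55.

WILKS, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.* **12** 91–96.
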